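# Common Knowledge and the Approximability of Infinite-Horizon Decentralized Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate decentralized control over a finite horizon is NEXP-hard. Rabinovich, Goldman and Rosenschein, who proved this, left the infinite horizon open. We answer their question for teams that observe a finite Markov decision process over unreliable links. At each step, each of $k\ge2$ agents either receives the whole state or misses it. The losses, and whatever the agents learn about one another's losses, follow a fixed distribution, independently of the state and across steps. Every agent sometimes receives the state.

We classify all such distributions. If the links never make the state common knowledge, then approximating the discounted value, with the discount factor in binary, is complete for nondeterministic doubly exponential time. Moreover, no algorithm approximates the optimal probability of reaching a goal, or the optimal average reward. This case includes independent losses at any rate strictly between 0 and 1.

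If the links sometimes make the state common knowledge, the discounted and goal problems are in NEXP. This bound holds for every Dec-POMDP whose state is publicly announced at a fixed positive rate. For such links, the average reward is approximable exactly when all agents that can miss the state can miss it at the same step.

## 1 Introduction

Optimal decentralized control over a finite horizon is NEXP-complete [5]. By simulating multi-prover interactive protocols (MIPs), Rabinovich, Goldman and Rosenschein [19] showed that approximate control is no easier. They attributed the difficulty to the way information is spread among the agents, and described the two extremes of no sharing and full sharing. They then asked whether approximation is tractable over an infinite horizon.

Without discounting, even one agent's value is not approximable in a general partially observable Markov decision process (POMDP) [16]. To isolate the effect of decentralization, we need processes that one agent can handle. A basic example is a process whose state arrives over a link that sometimes drops it [1, 2, 4]. We give every agent such a link. Losses may be correlated, and agents may have partial knowledge of one another's losses. We call this a *loss scheme*.

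Two properties of a scheme determine the answer. It has *common knowledge* if it can become common knowledge that every agent has received the state. It has a *total outage* if all agents that ever miss the state can miss it together. For schemes in which every agent sometimes receives the state, we obtain the following classification of approximate control.

| Scheme | Discounted reward | Goal probability | Average reward |
|---|---|---|---|
| No common knowledge | 2NEXP-complete | undecidable | undecidable |
| Common knowledge, no total outage | in NEXP | in NEXP | undecidable |
| Common knowledge and total outage | in NEXP | in NEXP | computable |

Without losses, all three problems are solved by linear programming. If two agents independently miss one state in a million, they are in the first row. No fixed number of acknowledgments over lossy links changes this. A reliable announcement of who missed the state moves them to the third row. If the links are then improved so that the agents never miss together, the average reward becomes undecidable again.

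A MIP verifier relies on secrets, whereas our environment may show its entire state to every agent almost all the time. We replace secrecy by forgetting. The environment displays three questions together and, at a random moment, drops two of them. Moving that moment by one step changes a single state. Agents who must agree, and who lack common knowledge, cannot let their answer depend on a single state. Each answer must therefore depend on its own question alone.

The fragility of agreement without common knowledge is the lesson of coordinated attack [13] and of the electronic mail game [20]. Berwanger and van den Bogaard [7] used chains of indistinguishable plays to simulate computations. Undecidability is known when the observations may be designed freely [12, 14, 18], and when communication is limited in rate [10]. Our lower bounds hold for a prescribed, arbitrarily accurate way of observing the whole state.

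On the positive side, the closest work is that of Berwanger and Mathew [6]. They decide sure winning when common knowledge of the state recurs on *every* play. Here it recurs only almost surely, and the second row shows that the difference matters. Our algorithms combine the common-information approach [15, 17], end components [11], and an adaptation of the reliable actions that Asadi et al. [2] use for one agent. We know of no earlier classification for the quantitative problems above.

## 2 Markov Decision Processes with Lossy Observation

A multi-agent Markov decision process has a set $S$ of $N$ states, an initial state $s_0$, and a finite action set for each of $k$ agents. A joint action $a$ determines transition probabilities $P(s'\mid s,a)$ and a reward $r(s,a)\in[0,1]$. Tables are explicit, and all numbers are rationals written in binary.

In a decentralized POMDP (Dec-POMDP), each agent knows $s_0$ and receives a private observation after every transition. Its policy maps its observations to actions. We consider three criteria:

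- *discounted*: $(1-\gamma)\,\mathbb E\sum_t\gamma^t r_t$, where $\gamma<1$ is part of the input;
- *goal*: the probability of entering a given absorbing state;
- *average*: $\limsup_T \mathbb E\,\frac1T\sum_{t<T}r_t$.

The *value* is the supremum over joint policies. Randomized policies are mixtures of deterministic ones and do not increase it. The *approximation problem* is to distinguish value at least $\theta+\epsilon$ from value at most $\theta$, given $\theta$ and $\epsilon>0$. We write 2NEXP for nondeterministic time $2^{2^{\mathrm{poly}(n)}}$. By the nondeterministic time hierarchy, it strictly contains NEXP.

We will often condition on the entire past, including everyone's observations. Each agent's subsequent behavior is then a function of its subsequent observations. So the continuation is a joint policy for the process started at the current state, with that state known to all. We call this the *restart principle*.

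### 2.1 Loss Schemes

**Definition 1.** A *loss scheme* for $k\ge2$ agents consists of a rational distribution $\mu$ on a finite set $U_1\times\dots\times U_k$ and subsets $V_i\subseteq U_i$, each of positive probability. After every transition, a signal vector $u\sim\mu$ is drawn independently of everything else. Agent $i$ observes $u_i$. It also observes the new state if $u_i\in V_i$, and otherwise *misses* it.

The scheme is fixed, and the process is the input. We write $\mu_0$ for the least positive probability in $\mu$.

**Definition 2.** Join two vectors in the support of $\mu$ if they agree in some coordinate. The scheme has *common knowledge* if this graph has a component in which no agent ever misses the state. An agent is *fallible* if it misses the state at some vector. A *total outage* is a vector in the support at which every fallible agent misses.

For example, let each agent receive the state over its own link. Then let the agents relay it, and acknowledge receipt, for a fixed number of rounds within the step. Suppose each message is lost independently with a probability in $(0,1)$. Deleting a latest delivered message changes only its receiver's view. Thus every vector is connected to the one in which nothing is delivered, and there is no common knowledge.

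**Lemma 1.** *Suppose the scheme has no common knowledge. For each $i$, let $g_i$ be a function of agent $i$'s observation. Let $\mathrm{dis}(s)$ be the probability that their values are not all equal when the state is $s$. Using the same $u\sim\mu$ for two states $s,s'$,*
$$\Pr[g_1\text{ differs under }s\text{ and }s']\le\frac{\mathrm{dis}(s)+\mathrm{dis}(s')}{\mu_0}.$$

*Proof.* If the numerator is positive, it is at least $\mu_0$. Otherwise the agents have a common value at every $u$, under both states. Under either state this value is constant on components, because adjacent vectors give some agent the same observation. Every component contains a vector at which some agent misses the state. At that vector the values under $s$ and $s'$ coincide. □

## 3 Multi-Prover Protocols with a Finite-State Verifier

A MIP can be viewed as a test of answer tables fixed in advance. We need a form of the protocol of Babai, Fortnow and Lund [3] in which every question is a masked copy of one random string, and a finite automaton does the checking.

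Let $\Gamma$ be a finite alphabet in which each letter specifies a subset of four *tracks*. A *name* is a word $v\in\Gamma^\ell$, and a *point* is a word $x\in(\{0,1\}^4)^\ell$. Write $x|v$ for $x$ with all bits erased except those on the tracks specified by $v$ at each position.

**Definition 3.** A *regular system* is a deterministic automaton over $\Gamma^3\times\{0,1\}^4$, with a predicate on $\{0,1\}^3$ attached to each state.

- A *constraint* is a triple $c=(v^1,v^2,v^3)$ of names of equal length. It is *simple* if each name changes letter at most four times.
- An *assignment* consists of Boolean functions $f_j(v,x|v)$, one for each *slot* $j=1,2,3$.
- The assignment *satisfies $c$ at $x$* if the three bits $f_j(v^j,x|v^j)$ satisfy the predicate reached on reading $(c,x)$.
- A *solution* satisfies all constraints, of all lengths, at all points.

We use the standard encoding of Turing machines by Wang tiles, with a prescribed tile at the origin [8]. It gives two facts. Tileability of the quadrant is undecidable. Also, for every language in 2NEXP, an input can be mapped in polynomial time to a tile set and a binary integer $m$ with the following property. For members the quadrant is tileable, and for nonmembers the square of side $2^m$ is not.

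We include a proof of the familiar multilinearity test, in the form we need.

**Lemma 2.** *Let $\mathbb F$ be a finite field with $|\mathbb F|\ge4n$, and let $Y:\mathbb F^n\to\mathbb F$. Assign an affine function to every axis-parallel line. Let $\Delta$ be the sum, over the $n$ directions, of the probability that $Y$ disagrees at a random point with the function on the line through that point. If $\Delta\le1/40$, then $Y$ differs from some multilinear polynomial on at most a $4\Delta$ fraction of points.*

*Proof.* Let $\hat Y$ be any multilinear polynomial, and let $\rho$ be the density of $E=\{Y\ne\hat Y\}$. Consider a line on which $E$ has density $\theta$ and the test fails with density $e$. If the assigned function equals $\hat Y$ on this line, then $\theta=e$. Otherwise $1-\theta\le e+1/|\mathbb F|$. In both cases $\theta(1-\theta)\le e+\theta/|\mathbb F|$. The Efron–Stein inequality gives $\rho(1-\rho)\le\Delta+\rho/4$. Hence $\rho\le1/2$ implies $\rho\le4\Delta$.

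We now induct on $n$, under the weaker hypothesis $\Delta\le(1-1/|\mathbb F|)^n/30$. The case $n=0$ is trivial. Condition all $n$ tests on $x_n=a$. For at least two values of $a$, their total failure probability is at most $\Delta'=\Delta/(1-1/|\mathbb F|)$. By induction, $Y$ is within $4\Delta'$ of a multilinear polynomial on each of these two slices. Interpolate the two polynomials to obtain $\hat Y$.

Outside a $10\Delta'$ fraction of the lines in direction $n$, the assigned function agrees with $\hat Y$ at two points, and so on the whole line. Thus $\rho\le10\Delta'+\Delta\le11/30$, and the first paragraph applies. □

**Lemma 3.** *Let $\tau$ be a tile set with a prescribed origin tile.*

*(a) One can compute a regular system that has a solution if $\tau$ tiles the quadrant. Otherwise, there is a length at which every assignment violates some constraint at some point.*

*(b) Given also $m$ in binary, one can compute in polynomial time a regular system, a length $\ell$, and a rational $\delta>0$ with the following properties. If $\tau$ tiles the quadrant, the system has a solution. If $\tau$ does not tile the square of side $2^m$, every assignment violates some simple constraint of length $\ell$ on at least a $\delta$ fraction of points.*

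*Proof.* We write a formula with restricted dependencies, as in [18]. We then make it robust and express the result as a regular system.

**The formula —** A point of length $m$ encodes one cell of the square on tracks 1 and 2, and another on tracks 3 and 4. A fixed automaton reading the point determines whether the cells are equal, whether the second is the right or upper neighbor of the first, and whether the first is the origin.

For each tile $t$, introduce Boolean unknowns $T_t$ and $T'_t$. They may depend only on the first and second cell, respectively. For each $0\le i\le m$ and automaton state $\sigma$, introduce an unknown $Z_{i,\sigma}$ that may depend on the whole point. The formula $\Phi_m$ requires the following clauses at every point:

- $Z_{0,\mathrm{start}}$ holds.
- If $Z_{i-1,\sigma}$ holds and symbol $i$ is $z$, then $Z_{i,\sigma'}$ holds, where $\sigma'$ is the successor of $\sigma$ on $z$.
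- Some $T_t$ holds, and some $T'_t$ holds.
- Not all of $Z_{m,\sigma},T_t,T'_{t'}$ hold, whenever $\sigma$ shows that $(t,t')$ is forbidden. This means different tiles on equal cells, mismatched neighbors, or a wrong origin tile.

The clauses for equal cells force $T$ and $T'$ to describe the same unique tile in each cell. Hence $\Phi_m$ is satisfiable exactly when the square is tileable. Each clause has at most $d=\max(6,|\tau|)$ literals.

**The robust tests —** Let $M=4m$. Take a field $\mathbb F$ of size $2^b\ge4dM$, with $b=O(\log dM)$, and regard a point as an element of $\mathbb F^M$. Introduce three kinds of tables:

- for each unknown $y$, a field-valued table $Y_y$ with the same dependencies as $y$;
- for each coordinate $j$ on which $y$ may depend, a table $Y_y^j$ with that dependency removed, whose entries are affine functions;
- for each clause $C$ and $j\le M$, a table $R_C^j$ independent of $x_j$, whose entries are univariate polynomials of degree at most $d$.

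Let $\hat C$ be the product of $1-\lambda$ over the literals $\lambda$ of $C$, with $Y_y$ substituted for $y$. With all tables read at $x$, the tests are
$$Y_y^j(x_j)=Y_y,\qquad R_C^1(x_1)=\hat C,\qquad R_C^{j+1}(x_{j+1})=(1-x_j)R_C^j(0)+x_jR_C^j(1).$$
For $j=M$, the left side of the last test is replaced by 0. This test is Shen's linearization [21].

Given multilinear tables $Y_y$, put $G_0=\hat C$ and
$$G_j=(1-x_j)\,G_{j-1}|_{x_j=0}+x_j\,G_{j-1}|_{x_j=1}.$$
These polynomials have individual degree at most $d$, and $G_M$ is the multilinear extension of $G_0$ from the Boolean cube. If $\Phi_m$ is satisfiable, take multilinear extensions of its solution, and let $R_C^j$ list the restrictions of $G_{j-1}$ to lines in direction $j$. Every test then passes everywhere, whatever the size of the field.

Conversely, suppose each test fails with probability at most $\delta_1=1/(40dM)$. By Lemma 2, each $Y_y$ is within $4M\delta_1$ of a multilinear $\hat Y_y$ with the same dependencies. Define the $G_j$ from these polynomials. Put
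$$\epsilon_j=\Pr[R_C^j(x_j)\ne G_{j-1}(x)],\qquad \epsilon_{M+1}=\Pr[G_M(x)\ne0].$$
Then $\epsilon_1\le(1+4dM)\delta_1$. A wrong entry of $R_C^j$ is wrong on at least a $1-d/|\mathbb F|$ fraction of its line, so
$$\epsilon_{j+1}\le\delta_1+\frac{\epsilon_j}{1-d/|\mathbb F|}.$$
Therefore $\epsilon_{M+1}\le8dM\delta_1=1/5$. A nonzero multilinear polynomial is nonzero on at least $3/4$ of $\mathbb F^M$, so $G_M=0$. At every Boolean point, each clause thus has a literal of value exactly 1. Declaring $y$ true when $\hat Y_y=1$ satisfies $\Phi_m$.

**Boolean constraints —** Spread each field coordinate over $b$ consecutive positions of its track. A point now has $m$ *groups* of $b$ positions, and $\ell=bm$. Treat each bit of a table entry as a Boolean unknown.

Each test is a circuit of size polynomial in $b$ and $d$. Introduce an unknown, with unrestricted dependencies, for each gate and each bit of $x$ that the circuit reads. Require the gates to be correct and the output to be 1. Make a copy of every unknown in each slot, and require the three copies to agree.

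A test has now become at most $K_0=\mathrm{poly}(b,d)$ conditions, each on three unknowns, one per slot, and at most one bit of $x$. If they all hold at $x$, the test passes at $x$. We take $\delta=\delta_1/K_0$.

**The automaton —** Each unknown is specified by a *type*, from a set of size polynomial in $|\tau|$ and $b$, and at most two group numbers. These are the index $i$ inherited from $\Phi_m$ and the group containing coordinate $j$. Its name records the type in every letter, flags these groups, and lists the permitted tracks. Such a name changes letter at most four times.

Within a condition, the relevant group numbers are equal, adjacent, first or last, as determined by the types. An automaton can therefore recognize the triples of names that carry conditions. It stores three types, the position modulo $b$, a constant amount of information about the flags, and the bit of $x$ that is read. It assigns the conjunction of the conditions to each such triple, and the trivial predicate to all other triples.

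This automaton has polynomial size. With $b$ fixed, it describes the construction for every number of groups. If the quadrant is tileable, it thus has a solution at every length. This proves (b).

For (a), apply the last two steps directly to the clauses of $\Phi_m$, with $b=1$. If the quadrant is not tileable, then by compactness some square is not. □

## 4 Approximate Solutions over an Infinite Horizon

**Theorem 1.** *Fix a loss scheme as in Definition 1 and a rational $\eta\in(0,1/2)$.*

1. *Without common knowledge, the discounted approximation problem is 2NEXP-complete. It is already hard to distinguish value at least $1-\eta$ from value at most $\eta$. For the goal and average criteria, this distinction is undecidable.*
2. *With common knowledge, the discounted and goal approximation problems are in NEXP.*
3. *With common knowledge and a total outage, the average value is computable to any given accuracy. Without a total outage, it is undecidable whether the average value is 1 or 0, given that it is one of the two.*

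Theorems 2–6 establish these statements in order.

### 4.1 Control without Common Knowledge

**Theorem 2.** *For a scheme without common knowledge, distinguishing discounted value at least $1-\eta$ from at most $\eta$ is 2NEXP-hard. The approximation problem is in 2NEXP.*

*Proof.* For membership, truncate at horizon $\lceil\ln(4/\epsilon)/(1-\gamma)\rceil$, which is at most exponential. Guess a joint policy for this horizon and evaluate it in doubly exponential time.

For hardness, take the system, $\ell$ and $\delta$ from Lemma 3(b). Let $L$ be a parameter to be chosen, and put $n=\ell L$ and $h=1/(2n)$.

**The construction —** After a dummy initial step, the process runs in rounds. A round consists of *blocks* of $L$ steps, and each block is the last with probability $h$. The following are drawn independently:

- Three names, with one letter per block. Each starts with a uniform letter. Each later letter repeats its predecessor with probability $1-h$, and is otherwise redrawn uniformly.
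- A uniform point $x$, with one symbol per block.
- A uniform slot $j$.
- A time $e\ge0$, with probability $h(1-h)^e$.

At step $t\ge1$ of the round, the state records $t\bmod L$ and whether the block is first or last. If $t\le e$, the state is in *joint mode*. It records the three current letters, the current symbol of $x$, and the automaton state after reading them. If $t>e$, it is in *mode $j$*. It records only $j$, the current letter of $v^j$, and the bits of the current symbol that this letter permits.

The length and the switching time are memoryless, and mode $j$ needs none of the discarded data. So these rules define a Markov chain with polynomially many states.

Actions are triples of bits and matter only at the last step of a round. In joint mode, the team passes if all agents give the same triple and it satisfies the predicate. In mode $j$, the team passes if all agents agree on bit $j$. Passing starts a new round, and failing leads to an absorbing dead state. The reward is 1 in every state except the dead one.

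**Completeness —** Suppose the system has a solution $f$. Each agent answers $f_j(v^j,x|v^j)$ in every slot for which it has the data, and 0 in the others.

Suppose every agent sees at least one state of every block. If the round ends in joint mode, all agents know all three questions. If it ends in mode $j$, they all know question $j$. In both cases they pass. Some agent misses a given block with probability at most $k(1-\mu_0)^L$. The discounted value is therefore at least
$$1-\frac{k(1-\mu_0)^L}{1-\gamma}.\tag{1}$$

**Soundness —** Suppose the square is not tileable. Fix a policy and everything before the current round. Consider a simple constraint $c$ of length $\ell$, a slot $j$, and $e\in\{0,\dots,n\}$. Since $(1-h)^n\ge1/2$, the round draws this length and these choices with probability at least
$$\beta=(h/|\Gamma|)^{17}/96.$$
Let $\lambda(c,j,e)$ be the conditional failure probability, over $x$ and the round's signal sequence $\omega$.

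When $e=0$, the states depend only on $j$, $v^j$ and $x|v^j$. For each $\omega$, bit $j$ of agent 1's answer in this run therefore defines a function $f_j^\omega$. Together these form an assignment $f^\omega$.

The runs with times $e$ and $e-1$ differ only at step $e$. Passing either run requires agreement on bit $j$. Fix $x$ and the signals at all other steps, apply Lemma 1, and average. Agent 1's bit $j$ differs between the two runs with probability at most
$$\big(\lambda(c,j,e)+\lambda(c,j,e-1)\big)/\mu_0.$$

The run with $e=n$ does not depend on $j$, and passing it requires agent 1's triple to satisfy $c$. Summing over $e$ and $j$ gives
$$\Pr_{x,\omega}[f^\omega\text{ violates }c\text{ at }x]\le\frac3{\mu_0}\sum_{j,e}\lambda(c,j,e).$$
By Lemma 3(b), the left sides sum to at least $\delta$ over all simple $c$ of length $\ell$. Hence every round is fatal with conditional probability at least $\beta'=\beta\delta\mu_0/3$.

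A round has mean length $L/h$, so the expected lifetime is at most $H=1+L/(h\beta')$. Set $1-\gamma=\eta/H$. The discounted value is then at most $\eta$.

**The reduction is polynomial —** We have $H\le L^{O(1)}2^{\mathrm{poly}}$. A polynomially large $L$ therefore makes (1) at least $1-\eta$. All transition probabilities, and $\gamma$, have polynomially many bits. □

The next reduction uses Lemma 1 to make observations useless. We need the following result of Condon and Lipton [9], as formulated in [16]. For every fixed $\xi\in(0,1/2)$, no algorithm distinguishes probabilistic automata that accept some word with probability greater than $1-\xi$ from those that accept every word with probability at most $\xi$.

**Theorem 3.** *For a scheme without common knowledge, distinguishing value at least $1-\eta$ from at most $\eta$ is undecidable for the goal and average criteria.*

*Proof.* Take such an automaton with $\xi=\eta/3$ and initial state $q_0$. Write $\mathrm{acc}(w)$ for its probability of accepting $w$, and put $\zeta=\xi\mu_0/(2k)$.

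**The construction —** Add a state *void* and absorbing states *goal* and *dead*. The process starts at $q_0$. The actions are the letters and a symbol *end*. Outside the absorbing states, any disagreement among the agents leads to *dead*.

A common letter sends an automaton state to *void* with probability $1/2$, and otherwise applies the automaton's transition. Letters leave *void* unchanged.

The action *end* closes the round. From an automaton state, it leads with probability $\zeta$ to *goal* or *dead*, according as that state is accepting or not. In all other cases, a new round begins at $q_0$. Only *goal* has reward, equal to 1, so the two criteria coincide.

**Completeness —** Agents who ignore their observations and repeat $w$ followed by *end* reach the goal with probability $\mathrm{acc}(w)$.

**Soundness —** Assume $\mathrm{acc}(w)\le\xi$ for all $w$. Fix a policy and the past, up to and including the observations at the start of a round. Let $G$ and $D$ be the probabilities of reaching *goal* and *dead* in this round. We show that $G\le3\xi D$.

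For a word $w$ of length $t$, sample a path $q_1,\dots,q_t$ of the automaton on $w$, and an independent signal sequence. For $0\le e\le t$, present the states $q_1,\dots,q_e$ followed by $t-e$ copies of *void*. Let $g_i(w,e)$ indicate that agent $i$'s actions on the resulting observations spell $w$ followed by *end*. Let $\mathrm{dis}(w,e)$ be the probability that these indicators are not all equal.

Consider the auxiliary process that obeys agent $i$ and merely records disagreements. It coincides with the real process until the first disagreement. Given $w$, the switch pattern described by $e$ has weight at least $2^{-|w|}$. In the auxiliary process, the events that agent $i$ completes $w$ with pattern $e$ are disjoint over $(w,e)$. Hence
$$\sum_{w,e}2^{-|w|}\Pr[g_i(w,e)=1\text{ and some other indicator is }0]\le D.$$
Summing over $i$ gives $\sum_{w,e}2^{-|w|}\mathrm{dis}(w,e)\le kD$.

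Consecutive values of $e$ differ in one state. By Lemma 1,
$$\zeta\sum_w2^{-|w|}\Pr[g_1(w,|w|)\ne g_1(w,0)]\le\frac{2k\zeta}{\mu_0}D=\xi D.\tag{2}$$

Put $B=\zeta\sum_w2^{-|w|}\Pr[g_1(w,0)=1]$. The indicator $g_1(w,0)$ is independent of the sampled path. Reaching *goal* requires $g_1(w,|w|)=1$ and an accepting path, so (2) gives
$$G\le\xi B+\xi D.$$
If the process obeying agent 1 dies by rejection in this round, the real process also dies in this round. So (2) also gives
$$D\ge(1-\xi)B-\xi D.$$
Thus $B\le2D$ and $G\le3\xi D$. Summing over rounds bounds the goal probability by $3\xi=\eta$. □

### 4.2 Control with Common Knowledge

The next result allows arbitrary private observations.

**Definition 4.** A Dec-POMDP has *announcements at rate $p$* if, after each transition and independently of the past and the new state, the state is publicly announced with probability $p$. The private observations may depend on the transition and on whether an announcement occurs. The initial state counts as announced.

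A scheme with common knowledge is a special case. Each agent can tell from its own signal which component contains $u$. We treat a component without misses as an announcement.

A *segment* runs from one announcement to the next. A *segment policy* is a deterministic joint policy that uses only observations within the segment. Segment policies form a compact space in the product topology. Since segment lengths are geometric, the expected segment reward and the distribution of the next announced state are continuous on this space.

Let $\kappa$ be the least positive transition probability, and put $K=N(p\kappa)^{-N}$. Given $z:S\to[0,1]$, consider the following *stopping problem*. At each announced state $s$, the team either stops and collects $z(s)$, or chooses a segment policy. Never stopping yields 0. Denote its value by $\phi(s)$.

**Lemma 4.** *For every $L$, there is a policy with payoff at least $\phi(s)-K(1-p)^L$ from every $s$. It restarts at each announcement, and uses at most $L$ subsequent observations.*

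*Proof.* Let $Q(s,a)$ be the maximum expected value of $\phi$ at the next announcement, over segment policies from $s$ that begin with the joint action $a$. The maximum exists by compactness. The Bellman equation and the restart principle give
$$\phi(s)=\max\{z(s),\max_aQ(s,a)\},\qquad Q(s,a)\le\sum_{s'}P(s'\mid s,a)\phi(s').\tag{3}$$

Call $a$ *tight* at $s$ if $Q(s,a)=\phi(s)$, and let $Z=\{s:\phi(s)=z(s)\}$. We claim that every state has a path to $Z$ along positive-probability transitions of tight actions.

Otherwise, let $W$ be the set of states without such a path. Let $W^*$ consist of those states of $W$ where $\phi$ takes its largest value $\phi^*$. Tight actions cannot leave $W$, so by (3) they cannot leave $W^*$. There is a $\Delta>0$ such that, on $W^*$, both $z(s)$ and $Q(s,a)$ for every non-tight $a$ are at most $\phi^*-\Delta$.

Run any policy from $W^*$ until it first stops or takes a non-tight action, possibly inside a segment. By the restart principle, its conditional payoff at that moment is at most $\phi^*-\Delta$. If the moment never comes, the payoff is $0\le\phi^*-\Delta$. This contradicts the definition of $\phi^*$ and proves the claim.

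Now stop on $Z$. At any other announced state, choose a tight action that begins a shortest path to $Z$, together with a segment policy attaining $Q$. With probability at least $p\kappa$, the very next state is announced and is closer to $Z$. The expected number of segments is therefore at most $K$. The values $\phi$ at announcements form a bounded martingale, so this policy achieves $\phi$.

Finally, whenever $L$ steps pass without an announcement, switch to a fixed action until the next one. The probability of ever doing so is at most $K(1-p)^L$. □

**Theorem 4.** *Fix $k$ and a rational $p>0$. For Dec-POMDPs with announcements at rate $p$, the discounted and goal approximation problems are in NEXP. Both criteria admit $\epsilon$-optimal finite-state controllers of exponential size. For $k\ge2$ and $p<1$, the goal problem for this class is NEXP-hard.*

*Proof.* The discounted criterion reduces to the goal criterion. At each step, terminate with probability $1-\gamma$, and on termination enter the goal with probability $r(s,a)$.

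For the goal criterion, let $z$ be the indicator of the goal. By the restart principle, the value is $\phi(s_0)$. A polynomially large $L$ makes the error in Lemma 4 at most $\epsilon/2$. The resulting controllers have exponential size. Guess them, and evaluate the induced Markov chain exactly in exponential time.

For hardness, we use the reduction of [19]. It produces a two-agent game of polynomial length $T$ that can either be won surely, or is lost with probability at least $1/2$. Add announcements and repeat the game. A loss is fatal. A win leads to the goal with probability $\eta(1-p)^T/2$, and otherwise to a new game.

In the first case the value is 1. In the second, each game is fatal with probability at least $(1-p)^T/2$, as there may be no announcement during it. The value is then at most $\eta$. □

### 4.3 Average Reward

Over an unbounded time, a small recurring risk becomes certain failure. The average criterion therefore also depends on the worst patterns of losses.

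**Theorem 5.** *For a scheme without a total outage, distinguishing average value 1 from average value 0 is undecidable.*

*Proof.* For each signal vector, consider the set of agents who miss the state. If these sets had a unique maximal member, it would contain every fallible agent. So there are distinct maximal sets $B_1,B_2$, attained at vectors $u^1,u^2$. Choose $i_1\in B_2\setminus B_1$ and $i_2\in B_1\setminus B_2$.

**The construction —** Use the process of Theorem 2 with the system of Lemma 3(a), taking $L=2$ and $h=1/2$. Only the answers of $i_1$ and $i_2$ are checked. Add a fresh uniform bit to every state.

At step $\nu\in\{1,2\}$ of a block, an agent in $B_\nu$ may *call* by naming this bit. A wrong call is fatal. A correct call, recorded by a flag in the state, waives the check for the current round.

**Completeness —** Suppose the system has a solution. Let each agent in $B_\nu$ call whenever it sees the state at step $\nu$. In a round without calls, all of $B_\nu$ miss step $\nu$ of every block. By maximality, nobody else misses it. So $i_1$ sees the first step of every block and $i_2$ sees the second. They answer as in Theorem 2. The team never dies, and its value is 1.

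**Soundness —** Suppose no assignment satisfies all constraints of length $\ell$. Fix a policy and the past. Consider the finitely many runs of a round with $\ell$ blocks, signals $u^1,u^2,u^1,u^2,\dots$, and all added bits equal to 0.

If a call occurs in one of these runs, take the first. The caller has missed the current state, so one of the two values of its added bit makes the call fatal.

Suppose instead that no call occurs and every run passes. The runs with switching times $e$ and $e-1$ differ at one step, which one of $i_1,i_2$ misses. That agent gives the same answer in both runs. Since the two agents agree on bit $j$, this bit is independent of $e$. The answers for $e=0$ then satisfy all constraints of length $\ell$, a contradiction.

Each round is therefore fatal with a probability bounded away from zero, and the value is 0. □

**Theorem 6.** *For a scheme with common knowledge and a total outage, the average value is computable to any given accuracy. For every $\epsilon>0$, there are $\epsilon$-optimal finite-state controllers.*

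*Proof.* For $X\subseteq S$, call a policy from a known state *$X$-safe* if it stays in $X$ forever with probability 1. We first show how to recognize beginnings of such policies. We then reduce the problem to Lemma 4.

**Safe extensions are decidable —** Take a joint policy for finitely many steps that has stayed in $X$. Let $\mathcal H$ be its finite set of possible joint histories, each including the current state.

Suppose it has an $X$-safe extension. Restrict the extension to the signal sequence that repeats a total outage forever. Each fallible agent then follows an action sequence determined by its initial history. Each infallible agent acts on its initial history and the subsequent states. The restriction is safe, because every finite outage has positive probability. It can also be executed under any signals. So it suffices to search for extensions of this form.

A *position* is a pair $(s,J)$ with $s\in X$ and $\emptyset\ne J\subseteq\mathcal H$. Here $J$ lists the initial histories consistent with the subsequent states. Let $\alpha$ assign an action to each initial history of each fallible agent. Let $\beta$ do the same for the infallible agents. Together they give a joint action $a_h$ for every $h\in\mathcal H$. The successors of $(s,J)$ are the pairs
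$$\big(s',\{h\in J:P(s'\mid s,a_h)>0\}\big)$$
whose second component is nonempty.

For sets of positions, write $W\to W'$ if there is one $\alpha$ such that every position in $W$ has some $\beta$ placing all its successors in $W'$. Let $W_0$ be obtained by grouping $\mathcal H$ by current state.

A safe extension gives an infinite path from $W_0$: take its reachable positions at each time. Conversely, along an infinite path the fallible agents follow the successive $\alpha$'s, while the infallible agents track the position and use its $\beta$. The graph is finite, so this condition is decidable. An eventually periodic path gives a finite-state extension.

**The stopping rewards —** A *safe move* in $X$ is a state together with the first joint action of an $X$-safe policy from it. Call $X$ an *end set* if each of its states has a safe move, and the transitions of safe moves connect it strongly. We can list all end sets.

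Put $C=(K+1)/p$ and choose an integer $T\ge C/\epsilon$. For an end set $X$, let $R_X$ be the largest expected reward in the first $T$ steps, over all states of $X$ and all $X$-safe policies from them. The extension test makes $R_X$ computable.

Define $z(s)$ as the maximum of $R_X/T$ over end sets containing $s$, or 0 if there are none. We show that the average value lies in $[\phi(s_0)-2\epsilon,\phi(s_0)]$. This suffices, since Lemma 4 lets us approximate $\phi$ by enumerating controllers.

**The lower bound —** In an end set $X$, let $s^*$ attain $R_X$. At each announcement, take a safe move along a shortest path to $s^*$, and follow a finite-state safe extension until the next announcement. After at most $K$ segments in expectation, $s^*$ is announced.

Then run the policy attaining $R_X$ for $T$ steps, extend it safely until the next announcement, and repeat. Each cycle earns at least $R_X$ in expectation and has mean length at most $T+C$. The average reward is thus at least $R_X/T-\epsilon$.

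Follow an $\epsilon$-optimal policy from Lemma 4, and replace stopping at $s$ by this behavior in an end set attaining $z(s)$, if there is one. This gives finite-state controllers with average reward at least $\phi(s_0)-2\epsilon$.

**The upper bound —** Fix any policy. By the restart principle, its $j$th segment is described by an announced state $s_j$ and a segment policy $\sigma_j$, both depending on the past. Let $\rho(s,\sigma)$ be the expected reward of a segment.

The expected rewards of $t$ steps and of $\lceil pt\rceil$ segments differ by $O(\sqrt t)$. Average the laws of $(s_j,\sigma_j)$ over $j<J$, and pass to a weak limit $\nu$ along a subsequence attaining the limit superior. The policy's average reward is $p\int\rho\,d\nu$.

The state marginal of $\nu$ is stationary for the chain that, at $s$, draws a segment policy from $\nu(\cdot\mid s)$. Its support is therefore a union of closed communicating classes. Consider one such class $X$.

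Any state that is visited may be announced. Hence this randomized policy almost surely stays in $X$ at all steps. After conditioning on the past and on the random choices of segment policies, its continuation is almost surely $X$-safe. So every move it uses with positive probability is safe, and $X$ is an end set. For the same reason, each stretch of $T$ steps earns at most $R_X$ in expectation.

The average reward in this class is thus at most $R_X/T\le z(s)\le\phi(s)$ for every $s\in X$. Consequently,
$$p\int\rho\,d\nu\le\sum_s\nu(s)\phi(s)\le\phi(s_0).$$
The last inequality holds because (3) gives $\mathbb E\,\phi(s_j)\le\phi(s_0)$ for every $j$. □

## 5 Conclusions

For lossy observation of a Markov decision process, we have determined when infinite-horizon decentralized control can be approximated. Without common knowledge, arbitrarily rare losses make the discounted problem 2NEXP-complete and the undiscounted problems undecidable. With common knowledge at any fixed positive rate, the discounted and goal problems return to NEXP, the complexity of the finite horizon. The average criterion also needs a single worst pattern of losses.

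These results support the view of [19] that the distribution of information is the source of the difficulty. They also show which feature of it matters. Which row a scheme falls in depends only on the support of its distribution and on who misses the state there. The loss rates play no role.

Several questions remain. We have not determined the exact complexity of each scheme with common knowledge, and we give no running-time bound for the average criterion. Our schemes are also memoryless and independent of the state. The classification does not cover links that retransmit old observations at later steps, where only past states may become common knowledge.
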